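# Optimal splitting rules for bipartite ranking

Claude

*Autonomous unpublished manuscript*

## What is lost by growing a ranking tree with the AUC criterion

**Abstract** A ranking tree can be grown by choosing, in each cell, the perpendicular cut that most increases the AUC. This is what the LEAFRANK procedure does. We determine the worst-case rate of this method and show that it is not optimal, even for the AUC. Suppose that the probability of a positive label is monotone in $d\ge2$ independent variables, hidden among many others. Up to logarithmic factors, the AUC criterion approaches the optimal ROC curve at the rate $n^{-1/(d+1)}$. In high dimension, no pruning or reordering of its cells improves this exponent. We then prove that greedy splitting with the Gini index attains the minimax rate $n^{-1/d}$. A single tree does so for all misclassification costs at once, hence for the AUC and, when the optimal curve has bounded slope, for the ROC curve in sup norm. No smoothness, noise or impurity decrease condition is assumed.

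**Keywords** Ranking trees · ROC curve · AUC · Splitting rules · Gini index · Minimax rates · Monotone scoring

## 1 Introduction

In *bipartite ranking*, one observes $n$ independent copies of a pair $(X,Y)$, with $X\in\mathbb R^q$ and $Y\in\{-1,+1\}$, and looks for a scoring function that puts positive instances first. In credit screening or medical prognosis, one often expects the risk to depend monotonically on a few of the recorded variables. One also wants a readable rule, which makes trees attractive.

There are two traditions for growing such trees. *Probability estimation trees* use a classical impurity, such as the Gini index of CART (Breiman et al. 1984), and sort the leaves by their frequency of positive labels (Provost and Domingos 2003). The other tradition adapts the splitting rule to ranking (Ferri et al. 2002). Its most developed form is TREERANK, for which Clémençon and Vayatis (2009) proved a sup norm rate $\exp(-c\sqrt{\log n})$, assuming that the candidate splits include the true level sets. To make the method practical, Clémençon, Depecker and Vayatis (2011) introduced LEAFRANK. It grows a partition by AUC-maximizing perpendicular cuts, then reorders and merges the cells. Their consistency result for such cuts assumes that the grown tree contains good subtrees. It thus leaves open how good the greedy cuts are, and whether the AUC is the right criterion for choosing them. The same criterion appears as the Kolmogorov–Smirnov rule of Friedman (1977) and as the covariance rule of Zhang and Ma (2026).

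The existing theory does not answer these questions. CART is consistent for additive models (Scornet et al. 2015; Klusowski and Tian 2024) and has polynomial rates under an impurity decrease condition (Chi et al. 2022; Mazumder and Wang 2023). Xu, Cai and Tan (2026) obtain pointwise rates for the stopping rule used below, under structural assumptions in the multivariate case. For monotone Boolean targets and product distributions, Blanc et al. (2020) compare the sizes of greedy and optimal trees. Minimax rates are known for plug-in ranking under smoothness and noise conditions (Clémençon and Robbiano 2011), for isotonic least squares (Han et al. 2019), and for globally optimized trees (Chatterjee and Goswami 2021; Xu, Ghosh and Tan 2026).

We answer both questions for sparse monotone models. The worst-case distances to the optimal ROC curve are as follows, up to logarithmic factors.

| Procedure | Rate |
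|---|---|
| Greedy cuts, AUC criterion | $n^{-1/(d+1)}$ |
| Greedy cuts, Gini criterion | $n^{-1/d}$ |
| Best possible | $n^{-1/d}$ |

Section 2 introduces the model and the algorithm. Section 3 treats the AUC criterion and Sect. 4 the Gini criterion. All proofs are in Appendix A.

## 2 Background and preliminaries

### 2.1 Measuring ranking performance

Let $\mu$ be the law of $X$, let $\eta(x)=\mathbb P\{Y=+1\mid X=x\}$, and let $p=\mathbb P\{Y=+1\}\in(0,1)$. We write $\alpha(E)$ and $\beta(E)$ for the probabilities of $\{X\in E\}$ given $Y=-1$ and $Y=+1$. The curve $\mathrm{ROC}(s,\cdot)$ consists of the points $(\alpha,\beta)$ of the sets $\{s>t\}$, with jumps filled by segments. The area under it is $\mathrm{AUC}(s)$. Both are maximal for $s=\eta$, and the maxima are denoted $\mathrm{ROC}^*$ and $\mathrm{AUC}^*$. With $X'$ an independent copy of $X$, the pairwise form of the AUC gives (see Clémençon et al. 2008)

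$$\mathrm{AUC}^*-\mathrm{AUC}(s)=\frac{\mathbb E\big[|\eta(X)-\eta(X')|-(\eta(X)-\eta(X'))\,\mathrm{sgn}(s(X)-s(X'))\big]}{4p(1-p)}.\tag{1}$$

Following Clémençon and Vayatis (2010), we view ranking as a family of cost-sensitive classification problems. For $f$ with values in $[0,1]$, set

$$R_t(f)=\int_{\{f>t\}\triangle\{\eta>t\}}|\eta-t|\,d\mu,\qquad \mathcal R(f)=\sup_{0\le t\le1}R_t(f).$$

Thus $R_t(f)$ is the excess risk of the classifier $\{f>t\}$ at cost $t$.

**Proposition 1** (FROM COSTS TO CURVES) *We have*

$$\mathrm{AUC}^*-\mathrm{AUC}(f)\le\frac{\mathcal R(f)}{p(1-p)}.$$

*If $\|\eta\|_\infty<1$, then also*

$$\|\mathrm{ROC}^*-\mathrm{ROC}(f,\cdot)\|_\infty\le\frac{\mathcal R(f)}{p(1-\|\eta\|_\infty)}.$$

### 2.2 Sparse monotone models

**Definition 1** (THE MODEL) Let $2\le d\le q$. A distribution belongs to $\mathcal M(d,q)$ if the coordinates of $X$ have continuous distribution functions and there is a set $S$ of $d$ *relevant* indices such that:

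1. the variables $X^{(j)}$, $j\in S$, and the block $(X^{(j)})_{j\notin S}$ are mutually independent;
2. $\eta$ depends only on the relevant variables and is monotone in each of them.

The set $S$, the marginal laws and the directions of monotonicity are unknown. The function $\eta$ may have jumps, flat regions and interactions of any order.

### 2.3 Two greedy partitioning schemes

A *cut* $\kappa=(j,u)$ divides a box $A$ into $A_1=A\cap\{x_j\le u\}$ and $A_2=A\setminus A_1$. Let $\eta_A$ be the mean of $\eta$ on $A$, let $\theta=\min_i\mu(A_i)/\mu(A)$, and put

$$\Delta(A,\kappa)=\Big|\int_{A_1}(\eta-\eta_A)\,d\mu\Big|=\mu(A)\,\theta(1-\theta)\,|\eta_{A_1}-\eta_{A_2}|.$$

The two criteria are

$$\Gamma^{\rm AUC}(A,\kappa)=\frac{\Delta(A,\kappa)}{\sqrt{\mu(A)}},\qquad \Gamma^{\rm Gini}(A,\kappa)=\frac{\Delta(A,\kappa)}{\sqrt{\mu(A)\theta(1-\theta)}}.$$

Both are zero if a child has no mass. Hats denote empirical versions. Since

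$$|\alpha(A)\beta(A_1)-\beta(A)\alpha(A_1)|=\frac{\mu(A)\Delta(A,\kappa)}{p(1-p)},$$

maximizing $\widehat\Gamma^{\rm AUC}$ is exactly the growing step of LEAFRANK with perpendicular cuts. The square of $\Gamma^{\rm Gini}$ is the decrease in the impurity $\sum_A\mu(A)\eta_A(1-\eta_A)$.

> **GREEDY RANKING TREE**
>
> 1. (INPUT) The data, a criterion $\Gamma$ and a threshold $\lambda\ge0$. Start with the cell $\mathbb R^q$.
> 2. (GROWING STEP) In a cell $A$, maximize $\widehat\Gamma(A,\kappa)$ over cuts at values observed in $A$. Break ties by the smallest $j$, then the smallest $u$. If the maximum exceeds $\sqrt\lambda$, make the cut and treat both children in the same way.
> 3. (OUTPUT) Return the function $\widehat\eta$ equal, on each leaf $B$, to the frequency $\widehat\eta_B$ of positive labels.

Sorting the leaves by $\widehat\eta$ is the concavification step of LEAFRANK. The choice $\lambda=0$ gives the *fully grown* tree.

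Throughout, $n\ge3$, and $c,C,K$ denote positive absolute constants, with $K$ sufficiently large. We call $\lambda$ *admissible* if

$$\lambda\ge K\,\frac{d\log n+\log q}{n}.$$

## 3 Splitting with the AUC criterion

We begin with a guarantee for the greedy AUC cuts.

**Theorem 1** (AUC CRITERION, UPPER BOUND) *For every distribution in $\mathcal M(d,q)$ and every admissible $\lambda$, the tree grown with $\Gamma^{\rm AUC}$ satisfies, with probability at least $1-1/n$,*

$$\mathcal R(\widehat\eta)\le C(\log n)^C\lambda^{1/(d+1)}.$$

To see that the exponent is exact, take $X$ uniform on $[0,1]^q$ and

$$\eta(x)=\begin{cases}\dfrac14+\dfrac{x_1+\dots+x_{d-1}}{4(d-1)}&\text{if }x_q\le1-\rho,\\[2mm] \dfrac34&\text{if }x_q>1-\rho,\end{cases}\qquad \rho=\frac{n^{-1/(d+1)}}{200\,d}.\tag{2}$$

The best instances form a thin slab, which a single cut would isolate.

**Theorem 2** (AUC CRITERION, LOWER BOUND) *Under (2), with probability at least $1-6/n$, the tree grown with $\Gamma^{\rm AUC}$ contains no cut on $x_q$ in each of the following cases:*

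(i) *$q\ge d$ and $\lambda$ is admissible;*

(ii) *the tree is fully grown, $q=n^{c_0}$ for a suitable absolute integer $c_0$, and $n\ge n_0(d)$.*

*On this event, every scoring function $s$ that is constant on the leaves satisfies*

$$\mathrm{AUC}^*-\mathrm{AUC}(s)\ge\rho/4.$$

*Moreover, if $E$ is a union of leaves, every scoring function that ranks all of $E$ above its complement has an AUC deficit of at least $\rho\,\mu(E)(1-\mu(E))/2$.*

*Remark 1* (PRUNING AND RECURSION) Case (ii) covers every depth, pruning method and ordering of the cells, including those chosen with knowledge of $\eta$. The last assertion applies to TREERANK when its root split is produced by this version of LEAFRANK. If both sides of that split have mass bounded away from zero, no later split can repair the loss.

*Remark 2* (THE MECHANISM) In a large cell, the linear trend offers more AUC than the slab. In a small cell, so does the noise. The Gini criterion multiplies the slab's signal by about $\rho^{-1/2}$. Its preference for cuts near the end of a cell, discussed by Breiman et al. (1984) and Ishwaran (2015), is useful here.

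## 4 Splitting with the Gini criterion

The main positive result is the following.

**Theorem 3** (GINI CRITERION) *For every distribution in $\mathcal M(d,q)$ and every admissible $\lambda$, with probability at least $1-1/n$, the tree grown with $\Gamma^{\rm Gini}$ cuts only relevant variables, has depth at most $Cd\log^2n$, and satisfies*

$$\sup_{0\le t\le1}R_t(\widehat\eta)\le C(\log n)^C\lambda^{1/d}.$$

The threshold $\lambda_n=K(\log^2n+\log q)/n$ gives the risk bounds of Theorems 1 and 3 without knowledge of $d$. Indeed, it is admissible when $d\le\log n$, and the bounds are trivial otherwise. The depth bound makes the running time linear in $nq$, up to logarithmic factors, when $d\le\log n$.

Let $\mathcal M_0(d,q)$ be the set of distributions in $\mathcal M(d,q)$ with $1/4\le\eta\le3/4$.

**Proposition 2** (MINIMAX LOWER BOUND) *Every learning procedure $\widehat s$ satisfies*

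$$\sup_{\mathcal M_0(d,q)}\mathbb E[\mathrm{AUC}^*-\mathrm{AUC}(\widehat s)]\ge\frac cd\,n^{-1/d}.$$

The sup norm distance is at least the AUC deficit, so the preceding statements combine as follows.

**Corollary 1** (EXACT EXPONENTS) *Fix $d\ge2$, let $\log q$ be at most a power of $\log n$, and take $\lambda=\lambda_n$. Consider the worst case over $\mathcal M_0(d,q)$ of the expected AUC deficit, or of the expected sup norm distance to $\mathrm{ROC}^*$. Up to powers of $\log n$, it is $n^{-1/(d+1)}$ for the AUC criterion and $n^{-1/d}$ for the Gini criterion. The latter is the minimax rate.*

*Remark 3* (RANKING VERSUS REGRESSION) Theorem 3 cannot be deduced from a bound on the squared error. We have $\|f-\eta\|_{L_2(\mu)}^2=2\int_0^1R_t(f)\,dt$, so the squared error controls an average over costs. Even its minimax order $n^{-1/d}$ (Han et al. 2019) gives only $n^{-1/(2d)}$ through the plug-in inequality $\mathcal R(f)\le\|f-\eta\|_{L_2(\mu)}$. The obstacle is a large region where $\eta$ is close to $t$. Variation at other levels might break it into many long, narrow cells, whose order would then be decided by noise. Lemma 7, the core of the proof, shows that Gini cuts cannot create many such cells.

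## 5 Conclusion

For sparse monotone models, choosing each cut to maximize the AUC costs exactly one dimension in the worst-case rate. Growing the partition with the Gini index and sorting its cells is minimax optimal for the whole ROC curve, up to logarithmic factors.

The powers of $\log n$ and the constant $c_0$ are large and have not been optimized. The upper bounds require independent relevant variables and use a stopping threshold. We have not proved them for dependent relevant variables or for cost-complexity pruning.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Write $\mathcal R=\mathcal R(f)$. The quantity

$$p(1-t)\beta(E)-(1-p)t\,\alpha(E)=\int_E(\eta-t)\,d\mu$$

is maximal at $E=\{\eta>t\}$. The set $\{f>t\}$ is within $\mathcal R$ of the maximum. So is $\{f\ge t\}$, by a limit from the left, the case $t=0$ being trivial. Each point $(\alpha,\beta)$ of $\mathrm{ROC}(f,\cdot)$ is a convex combination of the points of these two sets for some $t$. For this $t$ and every $\alpha'$,

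$$p(1-t)(\mathrm{ROC}^*(\alpha')-\beta)+(1-p)t(\alpha-\alpha')\le\mathcal R.\tag{3}$$

Let $\delta=\mathcal R/(1-p)$. If $\alpha>\delta$, taking $\alpha'=0$ shows that $t<1$. Taking $\alpha'=\alpha-\delta$ then gives $\mathrm{ROC}^*(\alpha-\delta)\le\beta+\mathcal R/p$. By integration, the AUC deficit is at most $\delta+\mathcal R/p$, which is the first claim.

Let $t_0=\|\eta\|_\infty$. If $t\le t_0$, the second claim is (3) with $\alpha'=\alpha$. If $t>t_0$, both sets lie in $\{f>t_0\}$, so their excess risk at cost $t_0$ is at most $R_{t_0}(f)$. Hence (3) also holds with $t_0$ in place of $t$. □

### A.2 Lemmas common to both criteria

Put $\tau=\lambda/4$ and $\Gamma^*(A)=\sup_\kappa\Gamma(A,\kappa)$. Let $\kappa_A$ be the cut made at an internal node $A$.

**Lemma 1** *Let $\lambda$ be admissible. With probability at least $1-1/n$, every box $A$ that constrains only relevant variables satisfies $|\sqrt{\widehat\mu(A)}-\sqrt{\mu(A)}|\le\sqrt\tau$, and every cut of such a box satisfies*

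$$\max(\Gamma,\widehat\Gamma)\ge\sqrt\tau\ \Longrightarrow\ \tfrac34\Gamma\le\widehat\Gamma\le\tfrac43\Gamma.\tag{4}$$

*On the same event, the tree cuts only relevant variables, and:*

- **(G1)** *at an internal node, $\Gamma(A,\kappa_A)\ge\max\{\sqrt\tau,\Gamma^*(A)/2\}$;*
- **(G2)** *at a leaf, $\Gamma^*(B)\le3\sqrt\tau$;*
- **(G3)** *at a leaf, $|\widehat\eta_B-\eta_B|\le\frac18\sqrt{\tau/\mu(B)}$.*

*Proof* We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1). For a class of events with shatter coefficient $\mathbb S$, with probability at least $1-2\delta$, all its members satisfy

$$|\widehat P-P|\le\varepsilon\sqrt{\max(P,\widehat P)},\qquad \varepsilon^2=\frac{4\log(4\,\mathbb S(2n)/\delta)}{n}.$$

In particular, $|\sqrt{\widehat P}-\sqrt P|\le\varepsilon$.

Apply this with $\delta=1/(2n)$ to the events $\{X\in B\}$ and $\{X\in B,Y=+1\}$, where the box $B$ constrains the relevant variables and at most one other. Here $\mathbb S(2n)\le2q(2n+1)^{2d+2}$. Thus $\varepsilon\le\zeta\sqrt\tau$, with $\zeta$ as small as we wish when $K$ is large. Writing $\sqrt{\eta_B}$ as a ratio of two square roots gives

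$$|\widehat\eta_B-\eta_B|\le4\varepsilon\big/\sqrt{\max(\mu(B),\widehat\mu(B))}.\tag{5}$$

Both criteria have the form $\Gamma=w|\eta_{A_1}-\eta_{A_2}|$ with $w^2\le\min_i\mu(A_i)$. If $\Gamma\ge\sqrt\tau$, both children have mass at least $\tau$, so $\widehat w/w=1+O(\zeta)$. By (5), replacing the two means by their empirical versions changes $\Gamma$ by at most $8\varepsilon\le8\zeta\Gamma$. The same argument applies with true and empirical quantities exchanged. This proves (4).

A cut on an irrelevant variable has $\Gamma=0$, so by induction none is made. Finally, (G1) and (G2) follow from (4), and (G3) from (5). □

We work on this event for the rest of A.2 and in A.3 and A.5. After quantile transformations and reflections, $\mu$ is Lebesgue measure on $[0,1]^d$ and $\eta$ is nondecreasing in each variable. Boxes are taken closed, and $\ell_j(A)$ denotes a side length. A *slab* of $A$ is a sub-box obtained by shortening one side. It is an *end slab* if it is one of the two parts of a cut.

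We may assume $\tau\le1$. Put $L=\log(e/\tau)\le\log(en)$, and write $a\lesssim b$ for $a\le C(dL)^Cb$. The risk bounds are trivial when $d>\log n$, so the factors hidden by this notation are powers of $\log n$. Set $e(A)=\int_A|\eta-\eta_A|$.

At an internal node, let $A^-$ be the smaller child, $\theta_A=\mu(A^-)/\mu(A)$, and $\Delta_A=\Delta(A,\kappa_A)$. For both criteria, (G1) gives

$$\mu(A_i)(\eta_{A_1}-\eta_{A_2})^2\ge\tau\quad(i=1,2),\qquad \sqrt{\tau\mu(A^-)}\le\Gamma^*(A)\sqrt{\mu(A^-)}\le3\Delta_A.\tag{6}$$

In particular, every node has volume at least $\tau$.

The first part of the next lemma is a version of the familiar identity between influence and correlation for monotone functions, used for trees by Blanc et al. (2020).

**Lemma 2** *Let $A$ be a box.*

(a) *$e(A)\le4d\sup_\kappa\Delta(A,\kappa)\le4d\,\Gamma^*(A)\sqrt{\mu(A)}$.*

(b) *An end slab $P$ of relative width $x$, defined by a cut $\kappa$, satisfies $\int_P|\eta-\eta_A|\le\Delta(A,\kappa)+x\,e(A)$.*

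(c) *For the Gini criterion, every slab $P$ satisfies $\int_P|\eta-\eta_A|\le Cd\,\Gamma^*(A)\sqrt{\mu(P)}$.*

*Proof* Let $U,U'$ be independent and uniform on $A$, and let $g_j(u)=\mathbb E[\eta(U)\mid U_j=u]$. Replace the coordinates of $U$ by those of $U'$ one at a time. By monotonicity, the $j$th replacement changes $\eta$ by $\mathbb E|g_j(U_j)-g_j(U'_j)|$ in mean absolute value. This is at most $4\,\mathbb E(g_j(U_j)-\eta_A)_+$, which equals $4\sup_u\Delta(A,(j,u))/\mu(A)$. Summing over $j$ proves (a).

For an upper end slab, monotonicity gives $\int_P(\eta-\eta_A)_-\le x\,e(A)/2$. This proves (b), lower slabs being symmetric.

For end slabs, (c) follows from (a), (b) and $\Delta(A,\kappa)\le\Gamma^*(A)\sqrt{\mu(P)}$. For any other slab, bound the positive and negative parts of $\eta-\eta_A$ by moving the slab to the upper and lower end, respectively. □

**Lemma 3** *The number $D$ of levels of the tree is at most $CdL^2$.*

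*Proof* Fix $j$. With $g_j$ as above, let

$$\Phi(A)=\mu(A)^2\,\mathbb E|g_j(U_j)-g_j(U'_j)|^m,$$

where $m=1$ for the AUC criterion and $m=2$ for the Gini criterion. Under a cut in another direction, $\mu(A)(g_j(u)-g_j(u'))$ is the sum of the corresponding quantities for the children. These have the same sign, so $\Phi(A_i)\le\Phi(A)$.

Now suppose that $A$ is cut in direction $j$. If $m=1$, then

$$\Phi(A)=\Phi(A_1)+\Phi(A_2)+2\mu(A)\Delta_A.$$

The preceding proof and (G1) give $\Phi(A)\le8\mu(A)\Delta_A$. Hence $\Phi(A_i)\le\frac34\Phi(A)$.

If $m=2$, then $\Phi(A)=2\mu(A)V(A)$, where $V(A)=\mu(A)\operatorname{Var}g_j(U_j)$ satisfies

$$V(A_1)+V(A_2)=V(A)-\Gamma(A,\kappa_A)^2.$$

At relative distance $x$ from the upper end, monotonicity gives $(g_j-\eta_A)_+\le\Gamma^*(A)/\sqrt{x\mu(A)}$. The negative part obeys the symmetric bound. Therefore

$$V(A)\le2\int_0^1\min\{\mu(A),\Gamma^*(A)^2/x\}\,dx\le2L\,\Gamma^*(A)^2\le8L\,\Gamma(A,\kappa_A)^2,$$

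and $\Phi(A_i)\le(1-\frac1{8L})\Phi(A)$.

In both cases, $\Phi\le1$ at the root and $\Phi(A)\ge\tau^2$ whenever $A$ is cut in direction $j$. Each path thus has at most $CL^2$ cuts in that direction. □

Given $h\le1/2$, call a node *thick* if all its sides are at least $h$, and *thin* otherwise.

**Lemma 4** *The integral of $|\widehat\eta-\eta|$ over the thin leaves is $\lesssim h$.*

*Proof* Let $I(A)=\int_A|\widehat\eta-\eta|$. A cut of $A'$ increases the sum of the square roots of the cell volumes by at most $\sqrt{\mu(A'^-)}$. Also, $\Delta_{A'}\le\int_{A'}|\eta-\eta_A|$. By (6), for every node $A$,

$$\sum_{\text{leaves }B\subset A}\sqrt{\tau\mu(B)}\le\sqrt{\tau\mu(A)}+3\sum_{\text{internal }A'\subset A}\Delta_{A'}\le\sqrt{\tau\mu(A)}+3De(A).$$

Since $\sum_Be(B)\le2e(A)$, (G3) gives $I(A)\lesssim e(A)+\sqrt{\tau\mu(A)}$. At an internal node, Lemma 2(a) and (6) give $\theta_Ae(A)\lesssim\Delta_A$. Lemma 2(b) then gives $e(A^-)\lesssim\Delta_A$. Hence

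$$I(A^-)+2\theta_AI(A)\lesssim\Delta_A.\tag{7}$$

Let $w_A$ be the width of $A^-$ in the direction of the cut. We claim that every thin leaf $B$ satisfies

$$\sum_{A\supsetneq B,\ w_A\le2h}\big(\mathbb I\{B\subset A^-\}+2\theta_A\big)\ge1.\tag{8}$$

Suppose that $\ell_j(B)<h$, and start from the deepest ancestor with $\ell_j\ge2h$. All cuts in direction $j$ from that node down to $B$ have $w_A\le2h$. Either $B$ lies in the smaller child of one of them, or their product $\prod(1-\theta_A)$ is below $1/2$. In the second case $\sum\theta_A>1/2$. This proves (8).

By (7) and (8), it remains to bound $\sum_{w_A\le2h}\Delta_A$. Let $J_j(A)$ be the integral of $\eta$ over the upper face of $A$ in direction $j$, minus its integral over the lower face. A cut in direction $j$ has $\Delta_A\le w_AJ_j(A)$. By monotonicity along lines, the $J_j(A)$ sum to at most $1$ on each level of the tree. The required sum is therefore at most $2hdD$. □

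Say that a box, possibly of lower dimension, *crosses* the level $y$ if $\min\eta\le y<\max\eta$ on it. Define

$$\varphi_y(v)=\mathbb I\{v>y\}+\int_y^v\frac{dw}{|w-y|+\tau}.$$

Let $o_r(x)$ be the oscillation of $\varphi_y\circ\eta$ over the points of the cube within sup distance $r$ of $x$. Define the measure

$$\omega_y(A)=\sum_{r\in[\tau,1],\ r\text{ a power of }2}\ \frac1r\int_Ao_r.$$

**Lemma 5** *We have $\omega_y([0,1]^d)\lesssim1$, and hence $\sum_{\text{nodes }A}\omega_y(A)\lesssim1$. For every $r\in[\tau,1]$, we have $\omega_y(A)\ge\frac1{2r}\int_Ao_r$. If a box $A$ crosses $y$, then*

$$\omega_y(A)\ge\frac1{2r}\prod_{j=1}^d\min\{\ell_j(A),r\}.\tag{9}$$

*Proof* Extend $f=\varphi_y\circ\eta$ to $\mathbb R^d$ by projection onto the cube. Its range has length at most $3L$, and $o_r(x)=f(x+r\mathbf 1)-f(x-r\mathbf 1)$. The two shifted cubes overlap in volume at least $1-2dr$, so $\int o_r\le6dLr$. This and Lemma 3 prove the first assertion. The second follows by rounding $r$ up to a power of two.

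For (9), move a box with sides $\min\{\ell_j(A),r\}$ from the lowest to the highest corner of $A$, in overlapping steps. One of these boxes crosses $y$, and $o_r\ge1$ on it. □

Fix $t$, and call $x$ *misplaced* if $x\in\{\widehat\eta>t\}\triangle\{\eta>t\}$. At such a point, $|\eta-t|\le|\eta-\widehat\eta|$.

**Lemma 6** *Let $B$ be a leaf, other than the root, which does not cross $t$ and whose points are misplaced. If $v/2<\mu(B)\le v$, then its parent crosses one of the levels $t\pm\frac12\sqrt{\tau/v}$.*

*Proof* Put $\sigma=\sqrt{\tau/v}$. The level $t$ lies between $\eta_B$ and $\widehat\eta_B$, so $|\eta_B-t|<\sigma/4$ by (G3). By (6), the mean on the sibling differs from $\eta_B$ by at least $\sigma$, hence from $t$ by more than $3\sigma/4$. □

If the root is a leaf, Lemma 2(a), (G2) and (G3) give $\mathcal R(\widehat\eta)\lesssim\sqrt\tau$. This suffices for both upper bounds, so we exclude that case. We also exclude the trivial case where the value of $h$ chosen below exceeds $1/2$.

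### A.3 Proof of Theorem 1

Take $h=\tau^{1/(d+1)}$ and fix $t$. By Lemma 4, thin leaves contribute $\lesssim h$ to $R_t(\widehat\eta)$.

By Lemma 5 with $r=h$, the number of thick nodes crossing any given level is $\lesssim h^{1-d}$. A thick leaf containing misplaced points either crosses $t$ or, by Lemma 6 with $v$ a power of two, has a parent crossing one of $O(L)$ levels. The number $N$ of these leaves is thus $\lesssim h^{1-d}$.

Each contributes $\lesssim\sqrt{\tau\mu(B)}$, by Lemma 2(a), (G2) and (G3). By the Cauchy–Schwarz inequality, their total is $\lesssim\sqrt{\tau N}\lesssim h$. □

### A.4 Proof of Theorem 2

Let $A$ constrain only the *trend* variables $x_1,\dots,x_{d-1}$. Its longest side among these is at least $\mu(A)^{1/(d-1)}$. Halving that side gives a cut with

$$\Gamma\ge\frac{\mu(A)^{1/2+1/(d-1)}}{64d}.\tag{10}$$

Every cut on another variable has $\Gamma\le\rho\sqrt{\mu(A)}$.

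*Case (i).* Suppose that $A$ is the first node of a path to be cut on $x_q$. By (G1) and (10), we have $\tau\le\rho^2\mu(A)$ and $\mu(A)\le(128d\rho)^{d-1}$. Thus $\tau\le(128d\rho)^{d+1}<1/n$, which contradicts admissibility.

*Case (ii).* Take $c_0=502$. Let $\mathcal T'$ be the tree fully grown with $x_q$ forbidden. It is determined by the $\sigma$-field $\mathcal G$ of the labels and the other coordinates. We show that at no internal node of $\mathcal T'$ is $x_q$ strictly better than all other variables. The leaves of $\mathcal T'$ are pure, so the two trees then coincide. Competition from irrelevant variables is also exploited by Tan et al. (2024).

*Large nodes.* Use the first assertion of Lemma 1, with $\tau=K(d\log n+\log q)/(4n)$. Put

$$\mu_0=(128d\sqrt\tau)^{2(d-1)/(d+1)}.$$

If $\mu(A)\ge\mu_0$, the right side of (10) is at least $2\max\{\sqrt\tau,\rho\sqrt{\mu(A)}\}$. By (4), a trend variable is strictly best. By induction, this holds at all nodes of volume at least $\mu_0$.

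Every other node lies in a trend box of volume below $\mu_0$. For large $n$, it therefore contains at most $4n\mu_0$ observations. Moreover,

$$4n\mu_0\rho^2=O\big((\log n)^{(d-1)/(d+1)}\big)\le\log n\qquad\text{for }n\ge n_0(d).\tag{11}$$

*Small nodes.* Condition on the labels. Consider a set of observations with $k\ge1$ in the minority class and $m\ge k$ in the majority class. The best value of the criterion for variable $j$ is proportional to the Kolmogorov–Smirnov distance $T_j$ between the two samples, with a factor independent of $j$.

Let $P_0$ be the law of this distance for independent uniform observations. Let $\xi$ be its largest attainable value with $P_0\{T\ge\xi\}\ge n^{-500}$. The probability that no irrelevant variable reaches $\xi$ is at most $e^{-(q-d)n^{-500}}\le e^{-n^2/2}$. A union bound over all $2^n$ sets of observations shows that, with probability $1-o(1/n)$, some irrelevant variable reaches $\xi$ in every node.

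It remains to bound $\mathbb P\{T_q>\xi\mid\mathcal G\}$ at nodes of $\mathcal T'$ with at most $4n\mu_0$ observations. Given $\mathcal G$, the $X_i^{(q)}$ are independent. Their densities lie between $1/3$ and $3$, and their distribution functions $F_i$ are within $2\rho$ of the uniform one. Write $X_i^{(q)}=F_i^{-1}(U_i)$ with independent uniform $U_i$.

Suppose first that $k\ge196\log n$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) bounds by $2e^{-2kx^2}$ the probability that an empirical distribution function of $k$ i.i.d. points deviates by more than $x$. Apply it to the $U_i$ of each class. With conditional probability at least $1-4n^{-2}$,

$$T_q\le4\rho+2\sqrt{(\log n)/k}\le6\sqrt{(\log n)/k},$$

where we used (11). On the other hand, a $\mathrm{Bin}(k,\frac12)$ variable takes an attainable value $k(\frac12+x)$ with probability at least $e^{-4kx^2}/(k+1)$. Choose such an $x$ between $6\sqrt{(\log n)/k}$ and $7\sqrt{(\log n)/k}$, and compare the two samples at the point $1/2$. This gives $P_0\{T\ge6\sqrt{(\log n)/k}\}\ge n^{-198}$. Hence $\xi\ge6\sqrt{(\log n)/k}$, and $\mathbb P\{T_q>\xi\mid\mathcal G\}\le4n^{-2}$.

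Suppose next that $k<196\log n$. For $x>0$, the event $\{T\ge x\}$ says the following: in one of the two directions, and for some $i\ge kx$, at least $i$ minority points precede the $j_i$th majority point, where $j_i=\lfloor(i/k-x)m\rfloor+1$. Let $W_j$ be the $j$th order statistic of $m$ uniform variables. Each of these events has $P_0$-probability at least $\mathbb EW_{j_i}^i$. By the density bounds, its conditional probability for $x_q$ is at most $\binom ki\mathbb E(9W_{j_i})^i$. Summing gives

$$\mathbb P\{T_q\ge x\mid\mathcal G\}\le2\cdot10^kP_0\{T\ge x\}.$$

Thus $\mathbb P\{T_q>\xi\mid\mathcal G\}\le2\cdot10^kn^{-500}\le4n^{-2}$ in this case too.

There are fewer than $n$ internal nodes, so the total failure probability is at most $6/n$.

*The AUC deficit.* If $X$ is in the slab $\{x_q>1-\rho\}$ and $X'$ is not, then $\eta(X)-\eta(X')\ge1/4$. If $s$ does not depend on $x_q$, the sign in (1) has conditional mean zero on this event. Counting both orders of the pair, the deficit is at least $2\rho(1-\rho)/4\ge\rho/4$.

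For the last assertion, keep only the pairs where also $X\notin E$ and $X'\in E$. They are all wrongly ordered. Since $E$ does not depend on $x_q$, they contribute at least $\rho(1-\rho)\mu(E)(1-\mu(E))$. □

### A.5 Proof of Theorem 3

The claims on the variables and the depth are Lemmas 1 and 3. Fix $t$, and take

$$h=\tau^{1/d},\qquad H=h^{d/2-1},\qquad\text{so that }\sqrt\tau=hH.$$

Thin leaves contribute $\lesssim h$ to $R_t(\widehat\eta)$. By Lemma 2(c), (G2) and (G3), every slab $P$ of a leaf $B$ satisfies

$$\int_P|\eta-\widehat\eta_B|\le Cd\sqrt{\tau\mu(P)}.\tag{12}$$

Given a direction $k$, call the other directions *transverse*. Write

$$a(A)=\prod_{j\ne k}\ell_j(A),\qquad r(A)=\max_{j\ne k}\ell_j(A).$$

Every thick node satisfies

$$a(A)\ge r(A)H^2.\tag{13}$$

For a thick leaf $B$, choose $k$ to be a longest direction and put $r=r(B)$. Divide $B$ along $k$ into slabs with lengths in $[r,2r]$, called *pieces*. A piece $P$ has $\mu(P)\ge r^2H^2$. If it crosses $t$, then by (9),

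$$\sqrt{\tau\mu(P)}\le h\,\mu(P)/r\le4h\,\omega_t(P).$$

By (12) and Lemma 5, all crossing pieces together contribute $\lesssim h$.

Any other piece is either entirely misplaced or contains no misplaced point. By monotonicity, the entirely misplaced pieces of $B$ form an end slab. When it is nonempty, call it the *zone* $Z_B$. By (12), the theorem follows from the next lemma, whose bound is uniform in $t$.

**Lemma 7** *We have $\sum_B\sqrt{\tau\mu(Z_B)}\lesssim h$.*

*Proof* We group similar zones, charge each zone to an ancestor, and show that this ancestor has a large $\omega_y$-measure.

**Step 1: grouping.** For a zone $Z=Z_B$ with direction $k$, choose powers of two $z,v\in[\tau,1]$ such that

$$z/2<\ell_k(Z)\le z,\qquad v/2<\mu(Z)\le v.$$

All transverse sides of $Z$ lie in $[h,z]$. Put $\sigma=\sqrt{\tau/v}$.

If $B$ crosses $t$, set $y=t$ and call $B$ the *witness* of $Z$. Otherwise $Z=B$. Its witness is then its parent, which crosses a level $y=t\pm\sigma/2$ by Lemma 6. In both cases, (12) gives

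$$\int_Z|\eta-y|\le M\sigma\mu(Z),\qquad M=Cd\ge1.\tag{14}$$

There are $O(dL^2)$ choices of $(k,z,v,y)$. Fix one, and let $N$ be its number of zones. It suffices to prove

$$NH\sqrt v\lesssim1.\tag{15}$$

Call a node *marked* if it is a witness for this group or an ancestor of one. A marked node is thick, crosses $y$, contains a zone of the group, and has $\ell_k>z/2$. For any node, define

$$b(A)=\prod_{j\ne k}\min\{\ell_j(A),z\},\qquad \Psi(A)=\big(z\,b(A)/v\big)^{1/4}.$$

On marked nodes, $\Psi\ge2^{-1/4}$. A *slice* of $A$ is a section $A\cap\{x_k=u\}$. Call a marked node *rich* if one of the following holds:

(a) $r(A)\ge z$;

(b) $r(A)<z$, and the set of $u$ whose slice crosses $y$ has length at least $z/2$;

(c) $r(A)<z$, and $A$ is cut in a transverse direction with $\theta_A\ge D^{-4}$.

The root is rich, by (a). We shall prove

$$N\lesssim\sum_{A\text{ rich}}\Psi(A),\qquad\text{and}\qquad \omega_y(A)\gtrsim H\sqrt v\,\Psi(A)\ \text{ for every rich }A.\tag{16}$$

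Together with Lemma 5, these two bounds give (15).

**Step 2: the first bound in (16).** Each witness serves at most two zones. Assign it to the deepest rich node that contains it. A witness assigned to $A$ is either $A$ itself, or is reached from a child $A'$ of $A$ by a path of marked nodes that are not rich, both ends included.

Fix such a child $A'$. Let $u^-$ be the infimum of the $u$ for which its slice has $\max\eta>y$. Let $u^+$ be the supremum of the $u$ for which its slice has $\min\eta\le y$. Then $u^-\le u^+$, and all slices strictly between them cross $y$. Since $A'$ is not rich, $u^+-u^-<z/2$.

A witness inside $A'$ crosses $y$, so its side in direction $k$ meets $[u^-,u^+]$. That side is longer than $z/2$. Take a grid of mesh $z/2$ that avoids all cut positions. The side must contain one of the at most four grid points within $z/2$ of $[u^-,u^+]$.

Fix one such point $u$, and consider the nodes of the above paths whose $k$th side contains $u$. They all have $r<z$, so $b=a$. Under a cut in direction $k$, only one child contains $u$, and $\Psi$ is unchanged. A transverse cut has $\theta<D^{-4}$, so it multiplies the sum of $\Psi$ by at most

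$$\theta^{1/4}+(1-\theta)^{1/4}\le1+1/D.$$

On each level, the sum of $\Psi$ over these nodes is thus at most $3\Psi(A')\le3\Psi(A)$. Since $\Psi\ge2^{-1/4}$, there are $O(D\Psi(A))$ of them. This proves the first bound.

**Step 3: rich nodes of types (a) and (b).** We drop $A$ from the notation $a,b,r,\Psi$. Since $\sqrt{bz}=\sqrt v\,\Psi^2\gtrsim\sqrt v\,\Psi$, it is enough to show that $\omega_y(A)\gtrsim H\sqrt{bz}$.

In case (a), we have $b\ge zH^2$. Inequality (9) at scale $z$ gives $\omega_y(A)\ge b/4\ge H\sqrt{bz}/4$.

In case (b), we have $b=a$, and $o_r\ge1$ on each crossing slice. Hence $\omega_y(A)\ge az/(4r)$. By (13) and $z>r$, this is at least $H\sqrt{az}/4$.

**Step 4: rich nodes of type (c).** Again $b=a$. Let $o(u)$ be the oscillation of $\varphi_y\circ\eta$ on the slice at $u$, and put $\Omega=a\int o(u)\,du$. We claim that

$$\Omega\gtrsim\sqrt{azv}.\tag{17}$$

This suffices. Indeed, Lemma 5 at scale $r$ gives both $\omega_y(A)\ge\Omega/(2r)$ and $\omega_y(A)\ge a/4$. Multiplying these and using (13),

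$$\omega_y(A)^2\gtrsim(a/r)\sqrt{azv}\ge H^2v\,\Psi^2.$$

To prove (17), write $\Delta=\Delta_A$ and $\delta=|\eta_A-y|$. Since $\theta_A\ge D^{-4}$, (6) and Lemma 2(a) give

$$\sqrt{\tau\mu(A)}\le\Gamma^*(A)\sqrt{\mu(A)}\lesssim\Delta,\qquad e(A)\lesssim\Delta.\tag{18}$$

For $U,U'$ independent and uniform on the slice at $u$, put

$$f(u)=\mathbb E|\eta(U)-\eta_A|,\qquad g(u)=\mathbb E|\eta(U)-\eta(U')|\le2f(u).$$

The cut is transverse, so the integral defining $\Delta$ is unchanged if $\eta_A$ is replaced by the mean on each slice. Hence $\Delta\le a\int g(u)\,du$.

By Lemma 2(c), the two end slabs of relative width $x$ in direction $k$ contribute at most $Cd\,\Gamma^*(A)\sqrt{x\mu(A)}$ to this integral. By (18), we can choose $x$ with $1/x\lesssim1$ so that this is at most $\Delta/2$. For the remaining $u$, monotonicity gives

$$f(u)\le\frac{e(A)}{x\mu(A)}\lesssim\frac{\Delta}{\mu(A)}.$$

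The definition of $\varphi_y$ implies

$$|w-w'|\le|\varphi_y(w)-\varphi_y(w')|\,\big(|w-y|+|w'-y|+\tau\big).$$

Also $\tau\lesssim\Delta/\mu(A)$, by (18). For the remaining $u$, we therefore have

$$g(u)\le o(u)\big(2\delta+2f(u)+\tau\big)\lesssim o(u)\big(\delta+\Delta/\mu(A)\big).$$

Integration gives $\Delta\lesssim\Omega\,(\delta+\Delta/\mu(A))$, that is,

$$\Omega\gtrsim\min\{\mu(A),\Delta/\delta\}.\tag{19}$$

Note that $\mu(A)\ge az/2$ and $az\ge v/2$. We distinguish two cases.

If $\delta\le8M\sigma$, then (18) gives $\Delta/\delta\gtrsim\sqrt{\mu(A)v}\gtrsim\sqrt{azv}$, and (17) follows from (19).

If $\delta>8M\sigma$, take a zone $Z\subset A$ of the group. By (14) and Markov's inequality, there is a set of $u$ of length at least $z/4$ for which the slice of $A$ contains a point with $|\eta-y|<\delta/4$. If such a slice also contains a point with $|\eta-y|\ge\delta/2$, then $o(u)\ge1/6$, because $\tau\le\delta$. Otherwise $|\eta-\eta_A|\ge\delta/2$ on the whole slice. Consequently,

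$$az/4\le6\Omega+2e(A)/\delta\lesssim\Omega+\Delta/\delta.$$

With (19) and $\mu(A)\ge az/2$, this gives $\Omega\gtrsim az\gtrsim\sqrt{azv}$.

This proves (17), and with it the lemma and Theorem 3. □

### A.6 Proof of Proposition 2

We adapt the antichain construction used for isotonic regression by Han et al. (2019). Let $X$ be uniform, and divide $[0,1]^d$ into four quadrants by halving $x_1$ and $x_2$. Set $\eta=1/4$ on the lowest quadrant, $\eta=3/4$ on the highest, and $\eta=1/2$ on one of the other two.

Divide the last quadrant into a regular grid of $m^d$ boxes, with $m=\lceil n^{1/d}\rceil$. Group the boxes into layers by the sum of their indices. Some layer has at least $m^{d-1}/d$ boxes, hence mass at least $1/(4dm)$. Set $\eta=1/4$ below this layer and $\eta=3/4$ above it. On each of its boxes, choose $1/4$ or $3/4$ by an independent fair coin. Every resulting function is monotone.

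A given box contains no observation with probability at least $3/4$. Its coin is then independent of $\widehat s$. For $X$ in such a box and $X'$ in the quadrant where $\eta=1/2$, the integrand in (1) has mean $1/4$. The deficit, averaged over the coins, is thus at least $c/(dm)$. □
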